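# Lifted probabilistic comparisons – the exact worst case

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a finite set of unit vectors and an $m\times n$ Gaussian matrix $G$, Stojnic's lifted comparison bounds the expected largest and smallest values of $\|Gx\|$. We determine exactly how much it can lose as $m\to\infty$, when $n$ and the size of the set are unrestricted. If the true extremum deviates from $\sqrt m$ by $d\sqrt m$, the optimally lifted bound on that deviation is at most $(\bar\Gamma(d)+o(1))\sqrt m$. There is one explicit function $\bar\Gamma$ for the maximum and one for the minimum, and we construct sets that attain both.

For the maximum, no method can improve the lifted deviation bound by more than a factor $(1+\sqrt2)/2$, up to an additive $o(\sqrt m)$, and this factor is optimal. For the minimum, the lifted lower bound is of order $\sqrt m$ whenever the truth is at least $0.247\sqrt m$. It can be $o(\sqrt m)$ when the truth is $(0.246+o(1))\sqrt m$.

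**Index Terms: Random processes; comparison principles; lifting; converse bounds.**

## 1 Introduction

The principles of Slepian [2] and Gordon [3] bound the extrema of $\|Gx\|$ over a subset of the sphere through its Gaussian width. Stojnic [1] derived both from a single interpolation. He also derived lifted versions, used earlier in [4], in which the width is replaced by an exponential moment with a free exponent. We ask how much room for improvement is left once the best exponent is chosen.

Tightness is understood for structured sets. For the minimum over a spherically convex set, Gordon's bound is already asymptotically exact (see [6] and [7, Section 8]). Further levels of lifting are developed in [5]. Exact free energies have recently been found for bipartite, Hopfield and perceptron models on product configuration spaces [8, 9, 10]. For arbitrary sets, the exponential moment is the Wills functional [11], whose logarithm is characterized up to constant factors in [12]. Estimates of that precision cannot separate the lifted bound from the generic one. To our knowledge, the worst case of the bound in [1] had not been determined.

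We find it for both signs and every limiting distortion (Theorem 3). The result concerns finite sets of unit vectors, holds up to an additive $o(\sqrt m)$, and leaves $n$ free. At small distortion, an orthonormal set makes the generic bound too large by a factor $\sqrt2$. The worst factor for the lifted bound is exactly halfway between $1$ and $\sqrt2$.

The presentation has two parts. Section 2 proves a converse to the lifted comparison, by an interpolation in which the lifting exponent moves with time. Section 3 constructs the sets that attain it.

Several tools are borrowed. Cascades, the Ghirlanda–Guerra identities, positivity and ultrametricity are taken from [13, 16], and majorizing measures from [17]. Synchronization of overlaps is due to Panchenko [14], and we follow Mourrat [15] in applying it to a cascade that carries an external field. Identity (21) is a stationarity equation of Crisanti–Sommers type [18], derived here without any product structure on the set.

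## 2 A general converse

Let $\mathcal X\subset S^{n-1}$ have $l$ elements and let $s\in\{-1,1\}$. Let $G\in\mathbb R^{m\times n}$, $u\in\mathbb R^m$ and $h\in\mathbb R^n$ have independent standard normal entries. Norms are Euclidean, and $w(A)=\mathbb E\max_{a\in A}h^Ta$. The true distortion is
$$D(\mathcal X)=\mathbb E\max_{x\in\mathcal X}s\Big(\frac{\|Gx\|}{\sqrt m}-1\Big).$$
For $c>0$ set
$$\lambda_{s,m}(c)=\frac1{cm}\log\mathbb E e^{cs\sqrt m(\|u\|-\sqrt m)},\qquad W_{\mathcal X}(c)=\frac1{cm}\log\mathbb E e^{c\sqrt m\max_{x\in\mathcal X}h^Tx}-\frac c2 .$$
The lifted comparison [1, Section 3.4.2], with exponent $c\sqrt m$, reads
$$D(\mathcal X)\le L(\mathcal X):=\inf_{c>0}\big(\lambda_{s,m}(c)+W_{\mathcal X}(c)\big).\tag{1}$$
The generic comparison is the limit $c\to0$. The finite-$\beta$ bounds on $D$ in [1] are no smaller than $L$.

If $F$ is a 1-Lipschitz function of a standard normal vector, then $(cm)^{-1}\log\mathbb E e^{c\sqrt mF}$ is nondecreasing in $c$. By Herbst's argument it becomes nonincreasing once $c/2$ is subtracted. Thus $\lambda_{s,m}$ is nondecreasing, while $\lambda_{s,m}(c)-c/2$ and $W_{\mathcal X}$ are nonincreasing. Moreover,
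$$\max\Big(0,\frac{w(\mathcal X)}{\sqrt m}-\frac c2\Big)\le W_{\mathcal X}(c)\le\min\Big(\frac{w(\mathcal X)}{\sqrt m},\frac{\log l}{cm}\Big).\tag{2}$$
Laplace's method for the density of $\|u\|$ gives
$$\lambda_{s,m}(c)\to\lambda_s(c)=\frac c4+\frac sc\int_0^c\big(\sqrt{1+r^2/4}-1\big)\,dr,\qquad \lambda_1(\infty)=\infty,\quad\lambda_{-1}(\infty)=1.\tag{3}$$

Throughout, $\tau=1+s\delta>0$, with matching subscripts and bars. For $\delta,d\ge0$ (both below 1 if $s=-1$) define
$$\rho(\delta)=\sqrt{\tau^2-1-2\log\tau},\qquad c_s(d)=2(\rho(d)-d),\qquad \Gamma_s(d)=d+\lambda_s(c_s(d)).\tag{4}$$
Since $\rho\rho'=s(\tau-1/\tau)=\delta(1+1/\tau)$, the function $\rho^2$ is strictly convex and $\rho^2-\delta^2$ is strictly increasing. For $\delta>0$ we also have $(\rho\rho')^2-\rho^2=\tau^{-2}-1+2\log\tau>0$. Hence $\rho'>1$, so $c_s$ and $\Gamma_s$ are strictly increasing.

Call $d>0$ *admissible* if $s=1$, or if $s=-1$ and $d\le0.76$. We consider sets $\mathcal X=\mathcal X_m$ as $m\to\infty$, possibly along a subsequence. This section proves that for admissible $d$,
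$$\limsup D(\mathcal X_m)<d\quad\Longrightarrow\quad\limsup W_{\mathcal X_m}(c_s(d))\le d.\tag{5}$$

### 2.1 Choosing the lifting exponent

Fix an admissible $d$. For $t\ge0$ let
$$N_0(t)=\max_{0\le\delta\le d}\big(t\delta+\sqrt{d^2-\delta^2}\big)=d\sqrt{1+t^2},\qquad N_1(t)=\max_{0\le\delta\le d}\big(t\delta+\sqrt{\rho(d)^2-\rho(\delta)^2}\big).$$
These two functions correspond to the two halves of the example in Section 3. Both problems are strictly concave. Let $\delta_0,\delta_1\in[0,d)$ be the maximizers, and let $\eta_0,\eta_1$ be the values of the square roots there. Then $N_i$ is $C^1$ and
$$N_i=t\delta_i+\eta_i,\qquad N_i'=\delta_i,\qquad t\eta_0=s(\tau_0-1),\qquad t\eta_1=s(\tau_1-1/\tau_1).\tag{6}$$
The exponent at time $t$ will be
$$c(t)=2\big(N_1(t)-N_0(t)\big).$$
It is positive because $\rho^2-\delta^2$ is strictly increasing, and $c(0)=c_s(d)$.

For $p\in[0,1]$, let $\sigma(\tau,p)$ be the positive solution of $\sigma=(1-p)/\sigma+p/\tau$, and put
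$$V(\delta,p)=s\big(\tau-\sigma(\tau,p)\big).$$
Since $\sigma$ is nonincreasing in $\tau$, the function $V$ is increasing in $\delta$ for either sign.

**Lemma 1.** *Let $t>0$, $p\in[0,1]$ and $1+s\delta>0$. If*
$$t\eta\le V(\delta,p)\qquad\text{and}\qquad t\delta+\eta\ge N_0(t)+pc(t)/2,$$
*then $\delta\ge N_0'(t)+pc'(t)/2$.*

*Proof.* Put $\bar\delta=(1-p)\delta_0+p\delta_1$, $\bar\eta=(1-p)\eta_0+p\eta_1$ and $\bar\sigma=1-p+p/\tau_1$. The claim is that $\delta\ge\bar\delta$. It suffices to show $V(\bar\delta,p)\le t\bar\eta$. Indeed, $\delta<\bar\delta$ would then give $\eta\le\bar\eta$, and so $t\delta+\eta<t\bar\delta+\bar\eta=N_0+pc/2$.

By (6), $t\bar\eta=s(\bar\tau-\bar\sigma)$, so we need $s\,\sigma(\bar\tau,p)\ge s\bar\sigma$. The function $\sigma\mapsto(1-p)/\sigma+p/\bar\tau-\sigma$ is decreasing, and
$$s\Big(\frac{1-p}{\bar\sigma}+\frac p{\bar\tau}-\bar\sigma\Big)=\frac{p(1-p)}{\tau_1}\Big(\frac{\delta_1}{\bar\sigma}-\frac{\delta_0-\delta_1}{\bar\tau}\Big).$$
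It therefore remains to check that
$$\delta_0\le\delta_1(1+\bar\tau/\bar\sigma).\tag{7}$$

***1) $s=1$.*** Here $\bar\tau\ge1\ge\bar\sigma$, and we may assume $\delta_0>\delta_1$. Then $\eta_1^2\ge d^2-\delta_1^2\ge\eta_0^2$. Hence $\delta_0=t\eta_0\le t\eta_1\le2\delta_1$, which gives (7).

***2) $s=-1$.*** Let $\kappa=(1+\sqrt2)/2=\max_{r}(1+r)/(1+r^2)$. We first show that
$$\kappa^2d^2\le1-e^{-\rho(d)^2}\qquad(0\le d\le0.76).\tag{8}$$
With $r=1-d$, the right side minus the left has derivative $2d\,\big(r(1+r)e^{1-r^2}-\kappa^2\big)$ in $d$. The function $r(1+r)e^{1-r^2}$ is log-concave and equals $2>\kappa^2$ at $r=1$. So the difference starts at zero, increases, and then decreases. At $d=0.76$ the two sides are $0.841\ldots$ and $0.852\ldots$, which proves (8).

Now let $z=\tau_1^2$. Substituting $t=(1/\tau_1-\tau_1)/\eta_1$ into $\delta_0=dt/\sqrt{1+t^2}$ gives
$$\delta_0=\frac{d\,\delta_1(1+\tau_1)}{\sqrt{1-z+z\log z+z\rho(d)^2}}\le\frac{d\,\delta_1(1+\tau_1)}{\sqrt{1-e^{-\rho(d)^2}}}\le\delta_1(1+\tau_1^2).$$
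The first inequality minimizes the radicand over $z>0$, and the second uses (8). It follows that $\tau_0\ge\tau_1^2+\tau_1(1-\tau_1)^2\ge\tau_1^2$. Hence $\bar\tau\ge\tau_1^2\bar\sigma$, and (7) holds. ∎

### 2.2 The interpolating function

Through Section 2.6 we assume $\log l\le Km$ for a constant $K$. Suppose that (5) fails. Then $\limsup D<d$, while $W_{\mathcal X}(c(0))\ge d+4\epsilon$ along a subsequence, for some $\epsilon>0$.

Choose $T$ with $T(d-\limsup D)>\sqrt{2K}+1$. Decrease $\epsilon$ so that $\epsilon<\min(1,\min_{[0,T]}c)$, and fix $\beta>\max(K/\epsilon,\,1+\max_{[0,T]}c)$. These constants do not depend on $m$.

Let $(v_\alpha)_{\alpha\in\mathbb N^3}$ be the weights of a Ruelle cascade with parameters
$$(\zeta_1,\zeta_2,\zeta_3)=\big(c(t)-\epsilon,\ c(t),\ c(t)+\epsilon\big)/\beta,$$
and put $\zeta_0=0$, $\zeta_4=1$. Write $\alpha|j$ for the ancestor of $\alpha$ at depth $j$. For two configurations $(x,\alpha)$ and $(x',\alpha')$ let
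$$R=x^Tx',\qquad J=\max\{j\le3:\alpha|j=\alpha'|j\}.$$

Attach $G$ to the root, and an independent copy $h_{\alpha|2}$ of $h$ to each node of depth 2. Let $C_1,C_2,\dots$ list the nonconstant monomials in $(R,J/3)$. Let $g_i(x,\alpha)$ be independent centered Gaussian fields with covariances $C_i$. We realize each as a sum of independent Gaussian vectors attached to $\alpha|0,\dots,\alpha|3$.

With $\nu=m^{-1/8}$ and parameters $\gamma_0,\gamma_1,\ldots\in[0,3]$, define
$$H(x,\alpha)=s(t+\nu\gamma_0)\big(\|Gx\|-\sqrt m\big)+h_{\alpha|2}^Tx+\nu\sum_{i\ge1}2^{-i}\gamma_ig_i(x,\alpha),$$
$$Z=\sum_{x,\alpha}v_\alpha e^{\beta\sqrt mH(x,\alpha)},\qquad \psi_m(t)=\frac{\mathbb E\log Z}{\beta m}-\frac{c(t)}2.$$
The bracket $\langle\cdot\rangle$ averages over independent replicas drawn from the associated Gibbs measure.

We recall the standard description of a cascade ([13, Section 2.3], [16, Sections 14.2–14.3]). Along one branch set
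$$X_3=\log\sum_xe^{\beta\sqrt mH},\qquad X_{j-1}=\zeta_j^{-1}\log\mathbb E_je^{\zeta_jX_j},\qquad \Theta_j=e^{\zeta_j(X_j-X_{j-1})},$$
where $\mathbb E_j$ integrates the variables at depth $j$. Let $\tilde{\mathbb E}$ be expectation with density $\Theta_1\Theta_2\Theta_3$.

- Given the root variables, $\log Z$ has mean $X_0$, and its variance is bounded in terms of the $\zeta_j$ alone.
- If $U_\alpha$ is a function of the variables on the branch of $\alpha$, then $\mathbb E\langle U_\alpha\rangle=\tilde{\mathbb E}U$. For $0\le j\le3$,
$$\mathbb E\langle U_\alpha^TU_{\alpha'}1_{J=j}\rangle=(\zeta_{j+1}-\zeta_j)\,\tilde{\mathbb E}\big\|\tilde{\mathbb E}[U\mid\text{depths}\le j]\big\|^2.\tag{9}$$

Since $X_0$ is an $O(\sqrt m)$-Lipschitz function of standard normal variables,
$$\mathbb E|\log Z-\mathbb E\log Z|=O(\sqrt m).\tag{10}$$

The terms containing $\nu$ change $\psi_m$ by $o(1)$, uniformly in $\gamma$. For the $g_i$ this follows from Gaussian integration by parts, and for $\gamma_0$ from $\mathbb E\max_x\|Gx\|=O(\sqrt m)$. Also, $X_3$ exceeds $\beta\sqrt m\max_xH$ by an amount in $[0,Km]$. Hence $\psi_m(0)\ge W_{\mathcal X}(c(0))-o(1)$, and by (2), $\psi_m(T)\le TD+\sqrt{2K}+\epsilon+o(1)$. For $f_m=\psi_m-N_0$ we obtain
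$$\liminf f_m(0)\ge4\epsilon,\qquad\limsup f_m(T)<0.\tag{11}$$
We will show that, in the limit, $f_m$ cannot decrease while it is above $3\epsilon$.

### 2.3 Handling the derivative

Define
$$\mathcal K_j=\tilde{\mathbb E}\log\Theta_j\ge0,\qquad q^{(m)}=\frac{2\mathcal K_2}{c^2m},\qquad\delta^{(m)}=\mathbb E\Big\langle s\Big(\frac{\|Gx\|}{\sqrt m}-1\Big)\Big\rangle.$$
Let $U$ be the Gibbs mean of $x$ on a branch, and let $\bar x_j=\tilde{\mathbb E}[U\mid\text{depths}\le j]$. Then $\nabla_h\log\Theta_2=c\sqrt m\,\bar x_2$, and integration by parts gives $\mathbb E_2[h\Theta_2]=c\sqrt m\,\bar x_1$. The gradient of $\log\Theta_j$ in the standard normals generating the perturbation at depth $j$ has norm $O(\nu\sqrt m)$.

Relative entropy with respect to a standard Gaussian is at least half the squared norm of the mean. By the logarithmic Sobolev inequality it is at most half the Fisher information. Therefore $\mathcal K_1,\mathcal K_3=o(m)$ and
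$$\tilde{\mathbb E}\|\bar x_1\|^2\le q^{(m)}\le\tilde{\mathbb E}\|\bar x_2\|^2+o(1).\tag{12}$$
By (9), $\tilde{\mathbb E}\|\bar x_j\|^2$ is the conditional mean of $R$ given $J=j$.

Differentiating the recursion gives $\partial\,\mathbb EX_0/\partial\zeta_j=\mathcal K_j/\zeta_j^2$. Consequently
$$\psi_m'(t)=\delta^{(m)}-\frac{c'(t)}2\big(1-q^{(m)}\big)+o(1).\tag{13}$$
In particular, the $f_m$ are uniformly Lipschitz on $[0,T]$.

We also need the value of $\psi_m$. We have $\mathbb EX_0=\tilde{\mathbb E}X_3-\sum_j\mathcal K_j/\zeta_j$ and $\tilde{\mathbb E}X_3\le\beta\sqrt m\,\mathbb E\langle H\rangle+\log l$. Integration by parts and (9) give
$$\frac{\mathbb E\langle h_{\alpha|2}^Tx\rangle}{\sqrt m}=\beta\,\mathbb E\langle1-R1_{J\ge2}\rangle=c+\beta\,\mathbb E\langle(1-R)1_{J\ge2}\rangle.$$
The terms containing $\nu$ contribute $o(1)$ to $\mathbb E\langle H\rangle/\sqrt m$. Thus
$$\psi_m(t)\le t\delta^{(m)}+\beta\,\mathbb E\langle(1-R)1_{J\ge2}\rangle+\frac c2\big(1-q^{(m)}\big)+\epsilon+o(1).\tag{14}$$

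### 2.4 Handling the overlaps

We now choose $\gamma$, following [13, Section 3.2]. The parameter $\gamma_i$ enters $\beta\sqrt mH$ as $\gamma_iM_ie_i$, where
$$M_0=\beta\nu m,\quad e_0=s\Big(\frac{\|Gx\|}{\sqrt m}-1\Big),\qquad M_i=(\beta\nu\sqrt m\,2^{-i})^2,\quad e_i=\frac{g_i}{\sqrt{M_i}}\quad(i\ge1).$$
In every case $M_i/\sqrt m\to\infty$ and $\mathbb E\langle e_i\rangle=O(1)$.

The $\gamma_i$-derivative of $\langle e_i\rangle$ is $M_i$ times the Gibbs variance of $e_i$. So the expected variance has integral $O(1/M_i)$ over $\gamma_i\in[1,2]$. Next, $\log Z$ is convex in $\gamma_i$. Comparing its derivative with difference quotients of step $a\in(0,1)$ and using (10), we get
$$\int_1^2\mathbb E\big|\langle e_i\rangle-\mathbb E\langle e_i\rangle\big|\,d\gamma_i=O\Big(a+\frac{\sqrt m}{aM_i}\Big).$$
Hence $\sum_i2^{-i}\min\big(1,\mathbb E\langle|e_i-\mathbb E\langle e_i\rangle|\rangle\big)$ tends to zero on average over $t\in[0,T]$ and $\gamma\in[1,2]^{\mathbb N}$.

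We can therefore fix $\gamma=\gamma(m)$, independent of $t$, and pass to a subsequence along which, for almost every $t$,
$$\mathbb E\langle|e_i-\mathbb E\langle e_i\rangle|\rangle\to0\qquad\text{for all }i\ge0.\tag{15}$$
We may also assume that $f_m$ converges uniformly to a function $f$.

Fix $t>0$ satisfying (15). Write $R_{jk},J_{jk}$ for the overlaps of replicas $j$ and $k$. Let $Y_{jk}=y_j^Ty_k$, where $y_j=Gx_j/\|Gx_j\|$. Take a further subsequence along which $f_m'(t)$ tends to its lower limit, $\delta^{(m)}\to\delta$, $q^{(m)}\to q\in[0,1]$, and the array $(R,J,Y)$ converges in law. Put $p=1-q$. Expectations without brackets now refer to the limiting array.

Let $\phi$ be a continuous function of the $(R,J,Y)$-array of $k$ replicas. Integrate by parts in $\mathbb E\langle\phi\,e_i(x_1,\alpha_1)\rangle$ and use (15). This gives the Ghirlanda–Guerra identities
$$k\,\mathbb E[\phi\,C_{1,k+1}]=\mathbb E\phi\;\mathbb EC_{12}+\sum_{j=2}^k\mathbb E[\phi\,C_{1j}]\tag{16}$$
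for every monomial $C$ in $(R,J)$. They extend to bounded measurable $C$ and $\phi$. The function $\phi$ is allowed to involve $Y$ because $Gx$ does not depend on the fields $g_i$.

We use the following theorem of Talagrand and Panchenko [13, Theorems 1.7, 2.14 and 2.16]. A bounded, weakly exchangeable, positive semidefinite array $B$ that satisfies the Ghirlanda–Guerra identities has $B_{12}\ge0$ and $B_{23}\ge\min(B_{12},B_{13})$ almost surely. This applies to $R$, $J$ and $R+J$.

Suppose that $J_{12}<J_{13}$ and $R_{12}>R_{13}$. Then $(R+J)_{23}=R_{13}+J_{12}$, which is smaller than both $(R+J)_{12}$ and $(R+J)_{13}$. So this event has probability zero. By (16), the joint law of $(R,J)_{12}$ and $(R,J)_{13}$ dominates half the product law. Hence, for two independent copies of $(R,J)=(R,J)_{12}$, the inequality $J<J'$ implies $R\le R'$ almost surely.

By (12), $\mathbb E[R\mid J=1]\le q\le\mathbb E[R\mid J=2]$. It follows that
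$$R\le q\ \text{ on }\{J=0\},\qquad R\ge q\ \text{ on }\{J=3\}.$$
Let $\mu$ be the law of $R$, and set
$$\chi(r)=\int_r^1\mu[0,a]\,da=\mathbb E\big[1-\max(R,r)\big],\qquad\eta=\beta\chi(q).$$
Since $\beta\,\mathbb P(J=0)=c-\epsilon$ and $\beta\,\mathbb P(J=2)=\epsilon$, we have $\eta\ge cp+\beta\,\mathbb E[(1-R)1_{J\ge2}]-2\epsilon$. Then (14) becomes
$$N_0(t)+f(t)\le t\delta+\eta-\frac{cp}2+3\epsilon.\tag{17}$$

### 2.5 Handling $\|Gx\|$

Let $z_j=Gx_j/\sqrt m$. By (15) with $i=0$, and because $\max_x\|Gx\|/\sqrt m$ has bounded moments, $\|z_j\|\to\tau=1+s\delta$ in $L^2$. Put $b=\beta st\tau$.

Integrate by parts in $G$ in $\mathbb E\langle\|z_1\|^2\rangle$ and in $\mathbb E\langle\phi(R_{12})\,z_2^Tz_1\rangle$, with $\phi$ continuous. In the limit,
$$\tau^2=1+b\big(1-\mathbb E[R_{12}Y_{12}]\big),\tag{18}$$
$$\tau^2\,\mathbb E[\phi(R_{12})Y_{12}]=\mathbb E\Big[\phi(R_{12})\Big(R_{12}+b\,(Y_{12}+R_{12}-2R_{13}Y_{23})\Big)\Big].\tag{19}$$
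In particular, (18) rules out $\tau=0$.

Let $y(r)=\mathbb E[Y_{12}\mid R_{12}=r]$ and $A(r)=\int_{(r,1]}y\,d\mu$. For $a\ge a'$, ultrametricity identifies the event $\{R_{12}>a,\ R_{13}>a'\}$ with $\{R_{12}>a,\ R_{23}>a'\}$. By (16), given $(R_{23},Y_{23})$, the overlap $R_{12}$ has law $\mu/2$ plus mass $1/2$ at $R_{23}$. The case $a<a'$ is symmetric, so
$$2\,\mathbb E\big[1_{R_{12}>a}1_{R_{13}>a'}Y_{23}\big]=A(a\wedge a')\,\mu(a\vee a',1]+A(a\vee a').$$
The right side equals
$$\int_{r>a}\Big(1_{r>a'}\big(A(a')+y(r)\big)+1_{r\le a'}\,y(r)\,\mu(a',1]\Big)\,\mu(dr).$$
Integrating over $a'\in[0,1]$ yields
$$2\,\mathbb E[R_{13}Y_{23}\mid R_{12}=r]=\int_0^rA+y(r)\big(1-\chi(r)\big).$$
So (19) says that, for $\mu$-almost every $r$,
$$y(r)Q(r)=P(r),\qquad\text{where}\quad Q=\tau^2-b\chi,\quad P(r)=r+b\int_0^r(1-A).\tag{20}$$

The functions $P$ and $Q$ are Lipschitz, with right-continuous derivatives $P'=1+b-bA$ and $Q'(r)=b\,\mu[0,r]$. As measures, $dP'=by\,d\mu$ and $dQ'=b\,d\mu$. By (20),
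$$d(P'Q-PQ')=b\,(yQ-P)\,d\mu=0.$$
At $r=1$ we have $P'-Q'=1$, and $P=Q=\tau^2$ by (18). Hence $P'Q-PQ'=\tau^2$ on $[0,1]$.

Next, $Q>0$ on $[0,1]$. For $s=-1$ this holds because $b<0$. For $s=1$ we have $P,Q'\ge0$, so the last identity excludes a zero of $Q$, and $Q(1)>0$. We may therefore integrate $(P/Q)'=\tau^2/Q^2$ from 0 to 1. The result is
$$\int_0^1\frac{dr}{\big(\tau-st\beta\chi(r)\big)^2}=1,\qquad\text{with }\ \tau-st\beta\chi>0.\tag{21}$$

The function $\chi$ is concave and nonincreasing, and $\chi(1)=0$. Thus $\beta\chi(r)\ge\eta$ for $r\le q$, and $\beta\chi(r)\ge\eta(1-r)/p$ for $r>q$. Inserting these bounds in (21) gives
$$s\left(1-\frac{1-p}{(\tau-st\eta)^2}-\frac p{\tau(\tau-st\eta)}\right)\ge0.$$
By the definition of $\sigma$, this means $s(\tau-st\eta)\ge s\,\sigma(\tau,p)$. Equivalently,
$$t\eta\le V(\delta,p).\tag{22}$$

### 2.6 Putting the pieces together

**Theorem 1.** *Let $d$ be admissible, and let $\mathcal X_m$ be sets of unit vectors with $\log|\mathcal X_m|=O(m)$. Then (5) holds.*

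*Proof.* Suppose not, and use the construction above. Let $t>0$ satisfy (15) and $f(t)>3\epsilon$. Then (22) and (17) are the two hypotheses of Lemma 1. With (13), the lemma gives
$$\liminf f_m'(t)=\delta-\frac{pc'(t)}2-N_0'(t)\ge0.$$
The derivatives $f_m'$ are uniformly bounded. By Fatou's lemma, $f$ is nondecreasing on every interval on which $f>3\epsilon$. Since $f(0)\ge4\epsilon$, we get $f(T)\ge4\epsilon$, contradicting (11). ∎

### 2.7 Moving away from exponential cardinality

We now remove the bound on $l$. Let $d$ be admissible and $c=c_s(d)$. Suppose that $\limsup D(\mathcal X)<d$, but $W_{\mathcal X}(c)\ge d+\epsilon$ along a subsequence.

Deleting one point from a set of at least two unit vectors lowers its width by less than 1, and does not raise $D$. By (2), the bound $W_{\mathcal X}(c)\ge d+\epsilon$ persists as long as $w(\mathcal X)\ge(d+\epsilon+c/2)\sqrt m$. After deleting points, we may therefore assume $w(\mathcal X)\le C\sqrt m$. Below, $\theta\in(0,1)$ is small, and $C$ denotes constants independent of $m$ and $\theta$.

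***1) Choosing a scale.*** The majorizing measure theorem [17] provides sets $T_j\subset\mathcal X$ with $|T_j|\le2^{2^j}$ and
$$\sum_j2^{j/2}\operatorname{dist}(x,T_j)\le C\sqrt m\qquad\text{for all }x\in\mathcal X.$$
Among the first $\lceil C/\theta\rceil$ indices with $2^j\ge m$, each $x$ has one for which $\operatorname{dist}(x,T_j)\le\theta\sqrt m\,2^{-j/2}$. Assign to $x$ such an index, and a nearest point of $T_j$ as its center. Points with the same index and center form a cell.

Group the cells by their index and by $\omega=\theta\lfloor w(\text{cell})/(\theta\sqrt m)\rfloor$. The number of groups is bounded independently of $m$. So the union $\mathcal X'$ of some group satisfies $W_{\mathcal X'}(c)\ge d+\epsilon-o(1)$. Along a subsequence, its value of $\omega$ is constant.

Let $\mathcal C$ be the set of centers of this group, and write its cells as $x+A_x$ with $x\in\mathcal C$. All the $A_x$ lie in a ball of radius $r$ about the origin, where
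$$r\le\theta,\qquad r\sqrt{\log|\mathcal C|}\le\theta\sqrt m,\qquad\log|\mathcal C|=O_\theta(m).$$

***2) The exponential moment.*** The variable $\Xi=\max_{x\in\mathcal C}\max_{a\in A_x}h^Ta$ is $r$-Lipschitz. By Gaussian concentration, $\mathbb E\Xi\le(\omega+3\theta)\sqrt m$. We have $\max_{\mathcal X'}h^Tx\le\max_{\mathcal C}h^Tx+\Xi$. Hölder's inequality with exponents $1+\theta$ and $1+1/\theta$ gives
$$W_{\mathcal X'}(c)\le W_{\mathcal C}\big((1+\theta)c\big)+\omega+C\theta\le W_{\mathcal C}(c)+\omega+C\theta.\tag{23}$$

***3) The distortion.*** Put $\omega'=\omega$ if $s=1$, and $\omega'=\min(\omega,1-D(\mathcal C))$ if $s=-1$. Delete points from each $A_x$ until its width $w_x$ lies in $[\omega'\sqrt m,\ \omega'\sqrt m+1]$.

By the Chevet and Gordon inequalities [3], the maximum and the minimum of $\max_{a\in A_x}y^TGa$ over $y\in S^{m-1}$ have means within $r\sqrt m$ of $w_x$. Both are $r$-Lipschitz in $G$. Hence
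$$\Delta=\max_{x\in\mathcal C}\ \max_{y\in S^{m-1}}\Big|\max_{a\in A_x}y^TGa-w_x\Big|\qquad\text{satisfies}\qquad\mathbb E\Delta\le C\theta\sqrt m.$$

Let $x\in\mathcal C$ maximize $s\|Gx\|$, and take $y=sGx/\|Gx\|$. Some $a\in A_x$ has $y^TGa\ge w_x-\Delta$ and $\|Ga\|\le w_x+\Delta$. Then $\|Ga-w_xy\|^2\le4w_x\Delta+\Delta^2$. So $\|G(x+a)\|$ differs from $\big|\|Gx\|+sw_x\big|$ by at most $C\sqrt{\theta m}$ in mean. Since $\|Gx\|$ has variance at most 1,
$$D(\mathcal X)\ge D(\mathcal C)+\omega'-C\sqrt\theta-o(1).\tag{24}$$

**Theorem 2.** *For admissible $d$, implication (5) holds for every sequence of finite sets of unit vectors, in any dimensions.*

*Proof.* Suppose not, and take $\theta$ small in the construction above. If $\omega'<\omega$, then $s=-1$ and (24) gives $D(\mathcal X)\ge1-C\sqrt\theta-o(1)$, contrary to $d\le0.76$. So $\omega'=\omega$ for large $m$, and (24) yields $\limsup D(\mathcal C)<d-\omega$.

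A single point already has distortion $o(1)$, so this upper limit is nonnegative. Hence $d-\omega$ is admissible. Theorem 1 and monotonicity give
$$\limsup W_{\mathcal C}(c)\le\limsup W_{\mathcal C}\big(c_s(d-\omega)\big)\le d-\omega.$$
By (23), $d+\epsilon\le d+C\theta$, which is false for small $\theta$. ∎

## 3 Sets that attain the converse

We combine an orthonormal set, which benefits from lifting, with a subset of a tiny cap, for which lifting is pure loss. Fix $d>0$, with $d<1$ if $s=-1$. For orthonormal vectors $\mathbf e_0,\mathbf e_1,\dots$ let
$$\mathcal X^{(0)}=\Big\{\sqrt{1-\tfrac1m}\,\mathbf e_0+\tfrac1{\sqrt m}\,\mathbf e_i:\ 1\le i\le\lceil e^{m^2d^2/2}\rceil\Big\},\qquad\mathcal X^{(1)}=\big\{\mathbf e_i:\ 1\le i\le\lceil e^{m\rho(d)^2/2}\rceil\big\},$$
and let $\mathcal X_m^*=\mathcal X^{(0)}\cup\mathcal X^{(1)}$. The two widths are $(d+o(1))\sqrt m$ and $(\rho(d)+o(1))\sqrt m$.

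### 3.1 Computing the two sides

The variables $\|G\mathbf e_i\|$ are independent. By Cramér's theorem,
$$\mathbb P\big(s(\|u\|/\sqrt m-1)\ge\delta\big)=e^{-m\rho(\delta)^2/2+o(m)}.$$
Together with Gaussian concentration, this gives $D(\mathcal X^{(1)})\to d$. The generic comparison gives $D(\mathcal X^{(0)})\le d+o(1)$. The extremum of $\|Gx\|$ over each half has variance at most 1, so $D(\mathcal X_m^*)\to d$.

Now write $c_*=c_s(d)$. We bound $\lambda_{s,m}(c)+W_{\mathcal X_m^*}(c)$ from below, uniformly in each of three ranges.

***1) $c\le c_*$.*** Apply (2) to $\mathcal X^{(1)}$, and recall that $\lambda_{s,m}(c)-c/2$ is nonincreasing. The sum is at least
$$\lambda_{s,m}(c_*)-c_*/2+\rho(d)-o(1)=\Gamma_s(d)-o(1).$$

***2) $c_*\le c\le\sqrt m$.*** For $\mathcal X^{(0)}$, integrate $h^T\mathbf e_0$ exactly and apply Jensen's inequality to the other coordinates. This gives $W_{\mathcal X^{(0)}}(c)\ge d-c/(2m)-o(1)$. The sum is at least
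$$\lambda_{s,m}(c_*)+d-o(1)=\Gamma_s(d)-o(1).$$

***3) $c\ge\sqrt m$.*** Since $W\ge0$, the sum is at least $\lambda_{s,m}(\sqrt m)$. By monotonicity, its lower limit is at least $\lambda_s(\infty)$.

Accordingly, set
$$\bar\Gamma_1=\Gamma_1,\qquad\bar\Gamma_{-1}=\min(\Gamma_{-1},1).$$
From (3) and (4), $\Gamma_{-1}(0.753)=0.9990\ldots$ and $\Gamma_{-1}(0.754)=1.0006\ldots$. So $\Gamma_{-1}(d_*)=1$ for a unique $d_*\in(0.753,0.754)$.

**Theorem 3.** *Let $s\in\{-1,1\}$ and $d>0$, with $d<1$ if $s=-1$.*

*1) For any finite sets $\mathcal X_m$ of unit vectors, in any dimensions,*
$$\limsup_{m\to\infty}D(\mathcal X_m)\le d\quad\Longrightarrow\quad\limsup_{m\to\infty}L(\mathcal X_m)\le\bar\Gamma_s(d).$$

*2) The sets $\mathcal X_m^*$ satisfy $D(\mathcal X_m^*)\to d$ and $L(\mathcal X_m^*)\to\bar\Gamma_s(d)$.*

*Proof.* For $s=-1$ we always have $L\le1$, because $\lambda_{-1,m}\le1$ and $W_{\mathcal X}(c)\to0$ as $c\to\infty$. This proves 1) when $s=-1$ and $d\ge d_*$.

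In all other cases, every $d'>d$ close to $d$ is admissible. Take $c=c_s(d')$ in (1). Theorem 2 gives $\limsup L\le\Gamma_s(d')$, and we let $d'\downarrow d$.

For 2), the three ranges above give $\liminf L(\mathcal X_m^*)\ge\bar\Gamma_s(d)$, and 1) gives the reverse inequality. ∎

### 3.2 $s=1$ – the worst case of the lifted Slepian comparison

**Corollary 1.** *Let $s=1$. For every $\epsilon>0$ there is $m_0$ such that, for all $m\ge m_0$, all $n$ and all finite nonempty $\mathcal X\subset S^{n-1}$,*
$$D(\mathcal X)\le L(\mathcal X)\le\frac{1+\sqrt2}2\,D(\mathcal X)+\epsilon.$$
*The statement fails with any smaller constant.*

*Proof.* We first show $\Gamma_1(d)\le\kappa d$. Write $\rho(d)=(1+a)d$. From $\log(1+d)\ge2d/(2+d)$ we get $a(2+a)(1+d/2)\le1$. In particular $a\le1/2$ and $ad\le1$, so $(1+ad/3)^2\le1+d/2$.

Thus $a'=a(1+ad/3)$ satisfies $a'(2+a')\le1$, that is, $a'\le\sqrt2-1$. By (3), $\lambda_1(c)\le c/4+c^2/24$, and at $c=2ad$ the right side equals $a'd/2$. Hence $\Gamma_1(d)\le\kappa d$.

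If $D\ge5$, then $L\le w(\mathcal X)/\sqrt m\le1+D\le\kappa D$. A sequence of counterexamples with $D<5$ would have a subsequence along which $D$ converges to a nonnegative limit, contradicting part 1) of Theorem 3.

Finally, $\rho(d)\sim\sqrt2\,d$ and $\lambda_s(c)\sim c/4$ near zero. So $\Gamma_s(d)/d\to\kappa$ as $d\to0$, and part 2) of Theorem 3 shows that $\kappa$ cannot be lowered. ∎

### 3.3 $s=-1$ – the worst case of the lifted Gordon comparison

For this sign, (1) reads $\mathbb E\min_{x\in\mathcal X}\|Gx\|\ge(1-L(\mathcal X))\sqrt m$.

**Corollary 2.** *Let $s=-1$ and $\tau_*=1-d_*\in(0.246,0.247)$. If finite sets of unit vectors satisfy*
$$\liminf_{m\to\infty}\frac{\mathbb E\min_{x\in\mathcal X_m}\|Gx\|}{\sqrt m}>\tau_*,$$
*then $\liminf(1-L(\mathcal X_m))>0$. For every $\tau\in(0,\tau_*]$ there are sets for which this ratio tends to $\tau$ while $1-L(\mathcal X_m)\to0$.*

*Proof.* Apply Theorem 3, noting that $\bar\Gamma_{-1}(d)<1$ exactly when $d<d_*$. ∎

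***Numerical values***

The table evaluates (4). The columns $\rho(d)$ give the generic bound for an orthonormal set with true distortion $d$. The columns $\bar\Gamma_s(d)$ give the largest lifted bound over all sets with that distortion.

| $d$ | $\rho(d)$, $s=1$ | $\bar\Gamma_1(d)$ | $\rho(d)$, $s=-1$ | $\bar\Gamma_{-1}(d)$ |
|---|---|---|---|---|
| 0.10 | 0.139 | 0.120 | 0.144 | 0.122 |
| 0.25 | 0.341 | 0.297 | 0.371 | 0.308 |
| 0.50 | 0.663 | 0.586 | 0.798 | 0.634 |
| 0.75 | 0.971 | 0.869 | 1.355 | 0.994 |

## 4 Conclusion

We determined, to leading order in $\sqrt m$, the largest possible gap between the lifted bound of [1] and the true extrema of $\|Gx\|$ over finite sets of unit vectors. This limits what any refinement, including further levels of lifting, can gain. As in [1], one interpolation serves both the max and the minmax problem. The worst case arises because a single exponent cannot suit an orthonormal set and a small cap at once.

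The proof gives no rate for the $o(1)$ terms. The extremal sets also use a dimension $n$ far larger than $m$. When $n/m$ is bounded, the converse still holds, but we have not shown that it is attained.
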